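\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\allowdisplaybreaks

\begin{document}

\title{Sharp Large Deviation Inequalities for $\beta$-mixing Time Series with Many Data-Dependent Anchors and an Application to Functional Kernel Regression}
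\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\cite{krebs} bounds the large deviations of $\sum_{k\le n}f(X_k,X_t)$ for a geometrically $\beta$-mixing process and one fixed time $t$. We replace $t$ by $m$ times which may be chosen after seeing the data. At confidence level $1-e^{-u}$ each of them costs $u/\kappa_1$, where $\kappa_1$ is the mixing exponent, and this constant is exact. If $\log n\ll m\ll n$, the worst-case probability of a deviation $\epsilon n$ equals $\exp(-(1+o(1))\kappa_1\epsilon n/m)$. For one fixed time, the inequality removes the factor $\log\log n$ from the known rate. We also find the exact order under polynomial mixing and give a version with a random variance term for all mixing rates, which we apply to forecasts in functional kernel regression.
\end{abstract}

\section{Introduction}

The subject of this paper is the tail of
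\begin{align}\label{EqM}
M_{n,m}=\max_{1\le t_1<\dots<t_m\le n}\left|\sum_{k=1}^n\Big(f(X_k,X_{t_1},\dots,X_{t_m})-\E[f(X_k,w)]\big|_{w=(X_{t_1},\dots,X_{t_m})}\Big)\right|,
\end{align}
where $X$ is a $\beta$-mixing process and $f$ is any measurable function with values in $[0,1]$. We call the times $t_i$ \emph{anchors}. Because of the maximum, a bound on $M_{n,m}$ covers every data-dependent choice of them. If $\beta(d)\le\kappa_0e^{-\kappa_1d}$, we prove that for every $u\ge1$, with probability at least $1-e^{-u}$ and for all $m\le n$ at once,
\begin{align}\label{EqIntroBound}
M_{n,m}\le\frac{mu}{\kappa_1}+C\Big(\sqrt{nu}+\sqrt{nm\log(en/m)}+u\log(eu)\Big).
\end{align}
The two square roots are needed already for independent data. The first term is caused by the dependence, and its constant is best possible. Indeed, let $\epsilon\in(0,1)$, $m/\log n\to\infty$ and $m/n\to0$. With the supremum taken over all $f$ and all stationary processes with this mixing rate, we show that
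\begin{align}\label{EqIntroExact}
\sup\p(M_{n,m}\ge\epsilon n)=\exp\Big(-(1+o(1))\frac{\kappa_1\epsilon n}{m}\Big).
\end{align}

For ordinary sums of bounded, geometrically strongly mixing variables, the reference result is due to \cite{mpr}. It bounds the probability of a deviation $\epsilon n$ by $\exp(-cn\epsilon^2/(1+\epsilon\log n\log\log n))$. For geometrically ergodic Markov chains, \cite{adamczak} has a Bernstein inequality with a single logarithm. One anchor is enough to destroy the mixing property of the summands. \citet[Theorem 3.2 and Corollary 3.3]{krebs} overcomes this for one deterministic anchor and a stationary $\beta$-mixing process, and for fixed $\epsilon$ he reaches the rate $\exp(-c\epsilon n/(\log n\log\log n))$. For independent data, \eqref{EqM} is the quantity behind the sample compression bounds of \cite{lw} and \cite{ghs}. Its worst-case mean has the order $\sqrt{nm\log(en/m)}$ by \cite{hk}. \cite{dagan} extend compression bounds to samples which satisfy Dobrushin's condition. That condition controls the law of the sample given the anchors, whereas $\beta$-mixing only compares a past with a future.

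The usual coupling argument does not give \eqref{EqIntroBound}. It deletes all times within distance $d$ of the anchors and decouples the rest, with an error of order $m\beta(d)$. The exceptional event depends on the anchors, so this error is paid $\binom nm$ times. Hence $d$ must be of order $m\log(n/m)$, and nothing is left of the sample once $m$ reaches $\sqrt n$. We construct instead a single event of high probability on which the process can be split around every set of anchors. This gives a cost which is linear in $m$, and it needs neither stationarity nor joint densities. For $m=1$ we obtain the rate of \cite{krebs} without $\log\log n$, and the improved rate persists for up to $\log n$ freely chosen anchors.

The method works for all mixing rates. Under $\beta(d)\le\kappa_0d^{-a}$, the supremum in \eqref{EqIntroExact} has the exact order $(m/n)^a$. For every $\beta$-mixing process, $M_{n,m}/n\to0$ in probability when $m=o(n)$. In the functional regression model of \cite{fmv} with bounded errors, we obtain forecast bounds which allow the bandwidth and the semi-metric to be selected from the data.

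Section~\ref{SecDef} fixes the notation. Section~\ref{SecMain} contains the inequalities and Section~\ref{SecOpt} the lower bounds. The regression model is treated in Section~\ref{SecApp}. An estimate for sums without anchors is proved in the appendix.

\section{Definitions and notation}\label{SecDef}

Let $X=\{X_k:k\in\Z\}$ be a process with values in a measurable space $(S,\mathfrak S)$. It is stationary only where we say so. For $I\subseteq\Z$ we put $X_I=(X_k)_{k\in I}$ and write $P_I$ for its law. Intervals of times are intervals of integers.

\begin{definition}[$\beta$-mixing]
For $d\ge1$ let
\[
\beta(d)=\sup_{j\in\Z}\ \sup_{A}\big|P_{(-\infty,j]\cup[j+d,\infty)}(A)-P_{(-\infty,j]}\otimes P_{[j+d,\infty)}(A)\big|,
\]
where $A$ runs through the measurable sets; see \cite{bradley}. The process is $\beta$-mixing if $\beta(d)\to0$. It is geometrically $\beta$-mixing if, for some $\kappa_0\ge1$ and $\kappa_1>0$,
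\begin{align}\label{EqGeo}
\beta(d)\le\kappa_0e^{-\kappa_1d},\qquad d\ge1.
\end{align}
\end{definition}

If $\inf J-\sup I\ge d$, the Jordan decomposition gives a nonnegative measure $\rho$ such that
\begin{align}\label{EqJordan}
P_{I\cup J}\le P_I\otimes P_J+\rho\quad\text{and the mass of $\rho$ is at most }\beta(d).
\end{align}
In the same way, $|\operatorname{Cov}(g(X_k),g'(X_{k+d}))|\le2\beta(d)$ if $|g|,|g'|\le1$. So for a finite interval $I$ and $|g_k|\le1$,
\begin{align}\label{EqVar}
\operatorname{Var}\Big(\sum_{k\in I}g_k(X_k)\Big)\le|I|\Big(1+4\sum_{1\le d<|I|}\beta(d)\Big).
\end{align}

\begin{definition}[Anchored sums]
Let $T\subseteq\Z$ be finite and let $f_1,\dots,f_n\colon S\times S^T\to[0,1]$ be measurable. Put $\bar f_k(x,w)=f_k(x,w)-\E[f_k(X_k,w)]$. We call
\[
Z=\sum_{k=1}^n\bar f_k(X_k,X_T)
\]
an anchored sum of length $n$ with anchor set $T$.
\end{definition}

We have $|\bar f_k|\le1$ and $|Z|\le n$. Replacing $f_k$ by $1-f_k$ shows that $-Z$ is an anchored sum too. Functions with values in $[-B,B]$ give $2B$ times an anchored sum.

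We use one counting bound several times. For $0<s\le1$ and $x\ge0$, the binomial theorem gives
\begin{align}\label{EqCount}
\sum_{0\le i\le x}\binom Ni\le s^{-x}(1+s)^N\le s^{-x}e^{sN}.
\end{align}
The letters $c$ and $C$ denote positive constants which may change from line to line. Unless other parameters are named, they depend only on $\kappa_0$ and $\kappa_1$.

\section{Exponential inequalities for anchored sums}\label{SecMain}

We start with a decoupling inequality. It attaches to each time $j$ an event $G_j$ on which the process can be cut at $j$, no matter where the other cuts are. The idea of dominating the law by a product measure on such events, and of summing over the possible sets of bad indices, comes from the splitting indices which \cite{ms} use for finite alphabets and blocks of one fixed length; see also \citet[Chapter III]{shields}. We need the same events to serve pieces of all lengths, and a stopping argument achieves this.

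\begin{proposition}[Simultaneous splitting]\label{Splitting}
Let $\ell\ge1$ be an integer and $0<s<1$. There are events $G_j$, $j\in\Z$, with $\p(G_j^c)\le\beta(\ell)/s$ and the following property. Given any integers $j_1<\dots<j_r$ with $j_{i+1}\ge j_i+\ell$, define the pieces
\[
I_0=(-\infty,j_1],\qquad I_i=[j_i+\ell,j_{i+1}]\quad(1\le i<r),\qquad I_r=[j_r+\ell,\infty).
\]
Then every measurable $F\ge0$ satisfies
\[
\E\big[F(X_{I_0},\dots,X_{I_r})\ind{G_{j_1}\cap\dots\cap G_{j_r}}\big]\le(1-s)^{-r}\int F\dd(P_{I_0}\otimes\dots\otimes P_{I_r}).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Splitting}]
Fix $j$. Let $P=P_{(-\infty,j]\cup[j+\ell,\infty)}$ and $Q=P_{(-\infty,j]}\otimes P_{[j+\ell,\infty)}$. For $a\in\{j,j-1,\dots\}\cup\{-\infty\}$ let $\cG_a$ be the $\sigma$-algebra generated by the coordinates in $[a,j]\cup[j+\ell,\infty)$. These $\sigma$-algebras grow as $a$ decreases. By the Hahn decomposition on $\cG_a$, there is $H_a\in\cG_a$ such that $(1-s)P\ge Q$ on the $\cG_a$-measurable subsets of $H_a$, and $(1-s)P\le Q$ on those of its complement.

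The set $H=\bigcup_aH_a$ is the disjoint union of the sets $H_a\setminus\bigcup_{a'>a}H_{a'}$. Each of them is a $\cG_a$-measurable subset of $H_a$. Hence $(1-s)P(H)\ge Q(H)$, and
\[
sP(H)\le P(H)-Q(H)\le\beta(\ell).
\]
Let $G_j$ be the event that $X_{(-\infty,j]\cup[j+\ell,\infty)}\notin H$, and let $\chi_{j,a}$ be the indicator of the event that this vector is not in $H_a$. Then $\ind{G_j}\le\chi_{j,a}$, and $\chi_{j,a}$ is a function of $X_{[a,\infty)}$. By the choice of $H_a$, every measurable $\Phi\ge0$ satisfies
\begin{align}\label{EqOneCut}
\E\big[\Phi(X_{[a,j]},X_{[j+\ell,\infty)})\chi_{j,a}\big]\le\frac1{1-s}\int\E\big[\Phi(x,X_{[j+\ell,\infty)})\big]P_{[a,j]}(\mathrm{d}x).
\end{align}

Now take the cuts $j_1,\dots,j_r$ and put $\chi_i=\chi_{j_i,\inf I_{i-1}}$. The expectation in the statement is at most $\E[F\chi_1\cdots\chi_r]$. For each $i$, the variables $X_{I_i},\dots,X_{I_r}$ and $\chi_{i+1},\dots,\chi_r$ are functions of $X_{[j_i+\ell,\infty)}$. We may therefore apply \eqref{EqOneCut} for $i=1,\dots,r$ in this order. Step $i$ removes $\chi_i$, separates the piece $I_{i-1}$ and costs a factor $(1-s)^{-1}$.
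\end{proof}

Our main theorem bounds the Laplace transform on an event $G$. The essential point is that $G$ depends neither on the anchors nor on the functions.

\begin{theorem}\label{Laplace}
Assume \eqref{EqGeo}. There are constants $c,C$ such that the following holds for all $n\ge1$, $u\ge1$ and $0<\lambda\le c/\log(eu)$. There is an event $G$ with $\p(G^c)\le e^{-u}$ such that every anchored sum $Z$ of length $n$, with any anchor set $T$, satisfies
\begin{align}\label{EqLaplace}
\log\E\big[e^{\lambda Z}\ind{G}\big]\le\lambda(|T|+1)\Big(\frac u{\kappa_1}+C\log\frac1\lambda\Big)+C\lambda^2n.
\end{align}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Laplace}]
We take $c\le1/e$, so that $\log(1/\lambda)\ge1$, and we put
\[
\ell=\big\lceil\kappa_1^{-1}\big(u+\log(\kappa_0\lambda^{-5})\big)\big\rceil,\qquad L=\lceil\ell/\lambda\rceil,\qquad s=\lambda^2.
\]
Then $\beta(\ell)\le\lambda^5e^{-u}$, $\ell\le u/\kappa_1+C\log(1/\lambda)$ and $L\le Cu\lambda^{-2}$. Thus $\lambda\log(eL)\le c+C\lambda\log(1/\lambda)$. We choose $c$ so small that this is at most the constant $c_0$ of Proposition~\ref{NoAnchor}.

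\emph{Step 1: the event $G$.} Take the events $G_j$ of Proposition~\ref{Splitting}. Let $\cD$ be the random set of those $j\in[0,n-1]$ for which $G_j$ fails, and let $G=\{|\cD|\le\lambda^3n\}$. Since $\E|\cD|\le n\lambda^3e^{-u}$, Markov's inequality gives $\p(G^c)\le e^{-u}$. By \eqref{EqCount}, the number of values which $\cD$ can take on $G$ is at most
\[
\exp\big(2\lambda^3n\log(1/\lambda)+\lambda^2n\big)\le\exp(2\lambda^2n).
\]
So it suffices to prove \eqref{EqLaplace} with $\{\cD=D\}$ in place of $G$, for a fixed set $D\subseteq[0,n-1]$ with $|D|\le\lambda^3n$. Fix also $Z$ and put $m=|T|$.

\emph{Step 2: a long gap to the right of each anchor.} Call the elements of $\cM=(T\cup L\Z)\cap[0,n]$ marks. For a mark $t$ let $\phi(t)=\min\{j\ge t:j\notin D\}$, which is nondecreasing in $t$. We shall discard the summands with index in
\[
U=\bigcup_{t\in\cM}[t,\phi(t)+\ell-1].
\]
Since $[t,\phi(t)-1]\subseteq D$ and $|\cM|\le m+1+n/L$, we have
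\begin{align}\label{EqU}
|U|\le|D|+\ell|\cM|\le(m+1)\ell+2\lambda n.
\end{align}
If $[1,n]\subseteq U$, then $Z\le|U|$ and we are done. Otherwise let $R_1,\dots,R_r$ be the maximal intervals of $[1,n]\setminus U$, from left to right. They contain no marks, so $|R_i|\le L$.

Let $t_i$ be the largest mark below $\min R_i$. It exists because $0$ is a mark. The point $\min R_i-1$ belongs to $U$, so the monotonicity of $\phi$ gives $\phi(t_i)+\ell\ge\min R_i$. The reverse inequality holds because $\min R_i\notin U$. Therefore
\[
j_i:=\min R_i-\ell=\phi(t_i)\in[0,n-1]\setminus D,
\]
and $G_{j_1},\dots,G_{j_r}$ all occur on $\{\cD=D\}$. Moreover $[t_i,\min R_i-1]\subseteq U$. For $i\ge2$ this gives $j_i\ge t_i>\max R_{i-1}\ge j_{i-1}+\ell$.

So Proposition~\ref{Splitting} applies to the cuts $j_1,\dots,j_r$, and $R_i$ is an initial segment of the piece $I_i$. By the choice of $t_i$, the interval $[j_i+1,\max R_i]\subseteq[1,n]$ contains no mark and hence no anchor. It follows that $T$ is the union of the sets $T_i=T\cap I_i$, $0\le i\le r$, and that $T_i$ lies to the right of $R_i$ for $i\ge1$.

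\emph{Step 3: a short gap to the left.} For $1\le i\le r$ put $q_i=0$ if $T_i=\emptyset$, and otherwise
\[
q_i=\big\lceil\kappa_1^{-1}\big(\lambda|R_i|+\log(\kappa_0/\lambda)\big)\big\rceil.
\]
Let $R_i'$ be $R_i$ without its last $q_i$ points; it may be empty. At most $m$ of the $q_i$ are nonzero, so $\sum_iq_i\le C\lambda n+Cm\log(1/\lambda)$. With \eqref{EqU} we obtain
\begin{align}\label{EqDiscard}
Z\le Z'+(m+1)\ell+Cm\log(1/\lambda)+C\lambda n,\qquad\text{where } Z'=\sum_{i=1}^r\sum_{k\in R_i'}\bar f_k(X_k,X_T).
\end{align}
By \eqref{EqJordan}, $P_{R_i'\cup T_i}\le P_{R_i'}\otimes P_{T_i}+\rho_i$, where $\rho_i$ has mass at most $\lambda e^{-\lambda|R_i|}$. We take $\rho_i=0$ if $T_i$ or $R_i'$ is empty. Regard $Z'$ as a function of the coordinates. Proposition~\ref{Splitting} and $(1-\lambda^2)^{-r}\le e^{2\lambda^2n}$ give
\[
\E\big[e^{\lambda Z'}\ind{\cD=D}\big]\le e^{2\lambda^2n}\int e^{\lambda Z'}\dd\Big(P_{T_0}\otimes\bigotimes_{i=1}^r\big(P_{R_i'}\otimes P_{T_i}+\rho_i\big)\Big).
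\]
Expand the product, and consider the term in which $\rho_i$ is chosen exactly for $i\in J$. For $i\in J$, bound the $i$th factor of $e^{\lambda Z'}$ by $e^{\lambda|R_i|}$. Then fix the value $w$ of all anchor coordinates and integrate over the coordinates in $R_i'$ for $i\notin J$. These integrals factorize. By Proposition~\ref{NoAnchor} with $g_k=\lambda\bar f_k(\cdot,w)$, the $i$th one is at most $e^{C\lambda^2|R_i|}$ for every $w$. The remaining integration gives the product of the masses of $\rho_i$, $i\in J$. Summing over $J$, we find
\[
\E\big[e^{\lambda Z'}\ind{\cD=D}\big]\le e^{2\lambda^2n}\prod_{i=1}^r\Big(e^{C\lambda^2|R_i|}+\lambda\ind{T_i\ne\emptyset}\Big)\le\exp(C\lambda^2n+\lambda m).
\]
Together with \eqref{EqDiscard} and the bound on $\ell$, this proves the theorem.
\end{proof}

One can drop $G$ by taking $u=\lambda n+\log(1/\lambda)$, because then $\E[e^{\lambda Z}\ind{G^c}]\le\lambda$. For $\lambda\le c/\log(en)$ this gives
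\[
\log\E\big[e^{\lambda Z}\big]\le C(|T|+1)\big(\lambda^2n+\lambda\log(1/\lambda)\big).
\]
For $|T|=1$, the corresponding exponent in \citet[Theorem 3.2]{krebs} is of order $\lambda^2n\log n+\lambda n/\log n$. For many anchor sets it is better to keep $G$, since its complement is counted only once.

\begin{corollary}\label{Deviation}
Assume \eqref{EqGeo} and let $u\ge1$. All anchored sums below have length $n$.
\begin{enumerate}
\item[(a)] Let $(Z_\theta)_{\theta\in\Theta}$ be a finite family with anchor sets $T_\theta$, and let $u+\log|\Theta|\le v\le n$. With probability at least $1-e^{-u}$, all $\theta$ satisfy
\[
|Z_\theta|\le|T_\theta|\Big(\frac u{\kappa_1}+C\log\frac{en}v\Big)+C\big(\sqrt{nv}+v\log(eu)\big).
\]
\item[(b)] For each nonempty $T\subseteq[1,n]$ let $Z_T$ be an anchored sum with anchor set $T$. With probability at least $1-e^{-u}$, all these $T$ satisfy
\[
|Z_T|\le\frac{|T|u}{\kappa_1}+C\Big(\sqrt{nu}+\sqrt{n|T|\log(en/|T|)}+u\log(eu)\Big).
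\]
In particular, \eqref{EqIntroBound} holds.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{Deviation}]
(a) Since $|Z_\theta|\le n$, we may assume $v\log(eu)\le n$. Apply Theorem~\ref{Laplace} with $u+1$ in place of $u$ and with
\[
\lambda=c\min\big\{\sqrt{v/n},\,1/\log(e(u+1))\big\}.
\]
Then $1/\lambda\le Cn/v$. By Markov's inequality, $\p(G\cap\{|Z_\theta|>x_\theta\})\le2e^{-v-2}$ for
\[
x_\theta=(|T_\theta|+1)\Big(\frac u{\kappa_1}+C\log\frac{en}v\Big)+C\lambda n+\frac{v+2}\lambda.
\]
So $|Z_\theta|\le x_\theta$ for all $\theta$ outside an event of probability at most $e^{-u-1}+2e^{-u-2}\le e^{-u}$. It remains to note that $u$, $\log(en/v)$ and $\lambda n$ are at most $C\sqrt{nv}$, and that $(v+2)/\lambda\le C(\sqrt{nv}+v\log(eu))$.

(b) For $i\ge1$ let $\Theta_i$ consist of the sets $T$ with $2^{-i}n<|T|\le2^{1-i}n$. By \eqref{EqCount} with $s=2^{1-i}$, we have $\log|\Theta_i|\le h_i:=2^{1-i}n\log(2^{i-1}e)$. Put $u_i=u+i$ and $v_i=u_i+h_i$. Apply (a) with $u_i$ and $v_i$ to each nonempty $\Theta_i$ for which $v_i\le n$. The failure probabilities add up to less than $e^{-u}$.

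Let $T\in\Theta_i$, $m=|T|$ and $\Lambda=\log(en/m)$. Then $i\le2\Lambda$ and $m\le v_i\le u+4m\Lambda$. If $v_i>n$ or $mu/\kappa_1>n$, the claim follows from $|Z_T|\le n$. Otherwise $u_i\le Cn/m$, and so $\log(eu_i)\le C\Lambda$. We also have $u\log(eu_i)\le u\log(eu)+i$. Hence (a) gives
\[
|Z_T|\le\frac{mu}{\kappa_1}+C\big(m\Lambda^2+\sqrt{nu}+\sqrt{nm\Lambda}+u\log(eu)\big).
\]
Finally, $m\Lambda^2\le C\sqrt{nm}$.
\end{proof}

Let us write these bounds as tail probabilities. Let $t\in\Z$ be fixed, $|f|\le B$ and $\E[f(X_k,x)]=0$ for $P_{\{t\}}$-almost all $x$. Part (a) with a single sum and $v=u$ gives, for all $\epsilon>0$,
\[
\p\Big(n^{-1}\Big|\sum_{k=1}^nf(X_k,X_t)\Big|\ge\epsilon\Big)\le3\exp\Big(-\frac{c\,n\epsilon^2}{B^2+B\epsilon\log(en)}\Big).
\]
For fixed $\epsilon$, this improves the exponent in \citet[Corollary 3.3]{krebs} by the factor $\log\log n$. The term $B^2$ does not appear there, but the central limit theorem shows that it is needed when $\epsilon$ is of order $n^{-1/2}$. Part (b) gives
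\[
\p(M_{n,m}\ge\epsilon n)\le3\exp\Big(-\frac{c\,n\epsilon^2}{1+\epsilon(m+\log n)}\Big)\qquad\text{whenever }m\log(en/m)\le c\,\epsilon^2n.
\]
In both cases one takes $u$ equal to the fraction in the exponent; the bound is trivial if $u<1$.

We turn to arbitrary mixing rates. Fix an integer $\ell\ge1$, and put $N=\lceil n/\ell\rceil$ and $A_i=[(i-1)\ell+1,i\ell]$. For an anchored sum and a deterministic $w\in S^T$ define
\[
\zeta_i(w)=\sum_{k\in A_i,\,k\le n}\bar f_k(X_k,w)\quad(1\le i\le N),\qquad\sigma^2(w)=\sum_{i=1}^N\operatorname{Var}\zeta_i(w).
\]
Let $\zeta_1^*(w),\dots,\zeta_N^*(w)$ be independent, with $\zeta_i^*(w)$ distributed as $\zeta_i(w)$. The next theorem extends the method of odd and even blocks, as used by \cite{yu}, to anchored sums. Again one event serves all of them.

\begin{theorem}\label{Transfer}
Let $X$ be any process, let $n,\ell\ge1$ and $0<s\le1/2$. There is an event $G$ with $\p(G^c)\le3s^{-3}\beta(\ell)$ such that, for every anchored sum $Z$ of length $n$ with anchor set $T$ and every measurable $x\colon S^T\to[0,\infty)$,
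\[
\p\Big(G\cap\big\{|Z|>2x(X_T)+3\ell(|T|+s^2N)\big\}\Big)\le2e^{10sN}\sup_{w\in S^T}\max_{J\subseteq[1,N]}\p\Big(\Big|\sum_{i\in J}\zeta_i^*(w)\Big|>x(w)\Big).
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Transfer}]
Use Proposition~\ref{Splitting} with $\ell+1$ in place of $\ell$, so that a cut at $(i-1)\ell$ deletes exactly the block $A_i$. Let $\cD$ be the set of $i\in[0,N+1]$ for which $G_{(i-1)\ell}$ fails, and let $G=\{|\cD|\le s^2N\}$. Since $N+2\le3N$, Markov's inequality gives the bound on $\p(G^c)$. By \eqref{EqCount}, $\cD$ takes at most $s^{-s^2N}e^{3sN}\le e^{4sN}$ values on $G$.

Fix such a value $D$. Call $i\in[1,N]$ clean if none of $i-1,i,i+1$ lies in $D$ and none of $A_{i-1},A_i,A_{i+1}$ meets $T$. At most $3(|T|+s^2N)$ indices are not clean, and each of their blocks contributes at most $\ell$ to $|Z|$. Suppose that $\cD=D$ and that the event in the statement occurs. Then $|\sum_{i\in J}\zeta_i(X_T)|>x(X_T)$, where $J$ is either the set of odd clean indices or the set of even clean indices.

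For each of these two sets $J$, cut out the blocks $A_{i-1}$ and $A_{i+1}$ for all $i\in J$. The cuts are at least $2\ell\ge\ell+1$ apart, and their events occur on $\{\cD=D\}$. Every $A_i$ with $i\in J$ is a piece, and $T$ lies in the other pieces. Under the product measure, these blocks and $X_T$ are thus mutually independent. Proposition~\ref{Splitting} bounds
\[
\p\Big(\cD=D,\ \Big|\sum_{i\in J}\zeta_i(X_T)\Big|>x(X_T)\Big)
\]
by $(1-s)^{-3N}\le e^{6sN}$ times the supremum in the statement. Now sum over $D$ and the two parities.
\end{proof}

\begin{corollary}\label{AnyRate}
\begin{enumerate}
\item[(a)] Let $(Z_\theta)_{\theta\in\Theta}$ be a finite family of anchored sums of length $n$, with anchor sets $T_\theta$ and variance functions $\sigma_\theta^2$. Let $u\ge1$ and $v\ge u+\log|\Theta|$. With probability at least $1-e^{-u}-24(N/v)^3\beta(\ell)$, all $\theta$ satisfy
\[
|Z_\theta|\le8\,\sigma_\theta(X_{T_\theta})\sqrt v+12\ell v+3\ell|T_\theta|.
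\]
\item[(b)] If $\beta(d)\to0$ and $m=o(n)$, then $M_{n,m}/n\to0$ in probability. Here $f$ may depend on $n$.
\item[(c)] Let $a>0$ and $\epsilon\in(0,1)$. If $\beta(d)\le\kappa_0d^{-a}$ for all $d\ge1$, then $\p(M_{n,m}\ge\epsilon n)\le C(m/n)^a$ for $1\le m\le n$, where $C$ depends only on $\kappa_0$, $a$ and $\epsilon$.
\end{enumerate}
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{AnyRate}]
(a) We may assume $v\le N$, since otherwise $\ell v>n$. Take $s=v/(2N)$ and $x(w)=4\sigma_\theta(w)\sqrt v+16\ell v/3$. As $|\zeta_i^*(w)|\le\ell$, Bernstein's inequality for independent variables bounds the supremum in Theorem~\ref{Transfer} by $2e^{-8v}$. Summing over $\theta$ gives $4|\Theta|e^{-3v}\le e^{-u}$. The threshold is at most the stated one because $s^2N\le v/4$.

(b) Fix $\eta\in(0,1)$. Take $u=\sqrt n$, $v=u+m\log(en/m)=o(n)$ and $\ell=\lceil\eta n/v\rceil$. Then $\ell\to\infty$ and $N/v\le2/\eta$, so the failure probability in (a) tends to zero. We have $\sigma_\theta^2\le n\ell$, and $\ell v\le2\eta n$ for large $n$. Thus the bound in (a) is at most $(8\sqrt{2\eta}+30\eta)n$. Since $\eta$ is arbitrary, the claim follows.

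(c) In this part the constants depend on $\kappa_0$, $a$ and $\epsilon$. We may assume that $n/m$ is larger than such a constant. Put
\[
\gamma=\min\{a,1/2\},\qquad\delta=\frac{\epsilon\gamma}{32(1+a)},\qquad\ell=\lfloor\delta n/m\rfloor,\qquad\lambda=\frac{\gamma\log\ell}{2\ell},\qquad\Lambda=\log\frac{en}m.
\]
Use Theorem~\ref{Transfer} with $s=\epsilon/5$ and $x\equiv\epsilon n/4$. Since $N\le2n/\ell$, the threshold there is less than $\epsilon n$. Also $\p(G^c)\le C(m/n)^a$. By \eqref{EqVar}, $\operatorname{Var}\zeta_i(w)\le C\ell^{2-\gamma}$. The inequality $e^z\le1+z+z^2e^{|z|}$ then yields
\[
\E\big[e^{\pm\lambda\zeta_i(w)}\big]\le1+C\ell^{-\gamma/2}(\log\ell)^2\le e.
\]
So the supremum in Theorem~\ref{Transfer} is at most $2e^{N-\lambda\epsilon n/4}$. There are at most $e^{m\Lambda}$ anchor sets, and therefore
\[
\p\big(G\cap\{M_{n,m}\ge\epsilon n\}\big)\le4\exp\Big(m\Lambda-\frac n\ell\Big(\frac{\epsilon\gamma}8\log\ell-6\Big)\Big).
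\]
For large $n/m$ the inner bracket is at least $\epsilon\gamma\Lambda/32$. Since $n/\ell\ge m/\delta$, the right side is at most $4e^{-am\Lambda}\le4(m/n)^a$.
\end{proof}

\section{Optimality of the inequalities}\label{SecOpt}

The lower bounds use the additive form of secret sharing, a standard device in cryptography (see \cite{shamir} for the general notion). With small probability, $m$ observations at spacing $L$ carry shares whose sum encodes $mL$ consecutive values of the process. A gap of length $L$ hides one share, and the other shares then reveal nothing.

\begin{proposition}\label{Secret}
Let $m,L\ge1$ be integers and $0<b\le1$. There are a stationary process with $\beta(1)\le b$ and $\beta(L+1)=0$, and a function $f$ with values in $\{0,1\}$, such that for all $n\ge mL$
\[
\p(M_{n,m}\ge mL)\ge1-\exp\Big(-\frac{n-mL+1}{3mL}\,b\Big).
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{Secret}]
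Put $r=mL$ and $p=b/(3r)$. Let $\Gamma$ be the group $\{0,1\}^{\N}$ with coordinatewise addition modulo 2, and let $\iota\colon\Gamma^r\to\Gamma$ be the bijection which interlaces the digits. Take independent variables $U_j$, $W_{j,i}$ and $\xi_j$ for $j\in\Z$ and $1\le i\le m$. Here $U_j$ and $W_{j,i}$ are uniform on $\Gamma$, and $\xi_j$ is Bernoulli with mean $p$. Define the shares $V_{j,i}=W_{j,i}$ for $i<m$ and
\[
V_{j,m}=\begin{cases}W_{j,m}&\text{if }\xi_j=0,\\ \iota(U_{j+1},\dots,U_{j+r})-\sum_{i<m}W_{j,i}&\text{if }\xi_j=1.\end{cases}
\]
The process
\[
X_k=(X_k^0,\dots,X_k^m)=(U_k,V_{k-L,1},V_{k-2L,2},\dots,V_{k-mL,m})
\]
is stationary, and it displays the share $V_{j,i}$ at time $j+iL$.

Define $X'$ in the same way, but with $\xi_j$ replaced by $0$ for $-r<j\le0$. Then $X'_{(-\infty,0]}$ is a function of the $U_k$ with $k\le0$, the $W_{j,i}$ with $j+iL\le0$ and the $\xi_j$ with $j\le-r$. The vector $X'_{[1,\infty)}$ is a function of the remaining variables, so the two are independent. Since $\p(X\ne X')\le rp$, passing from $X'$ to $X$ changes the joint law of past and future by at most $rp$ in total variation. It changes the product of their laws by at most $2rp$. Hence $\beta(1)\le3rp=b$.

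Given all $U_k$ and $\xi_k$, the vectors $(V_{j,1},\dots,V_{j,m})$, $j\in\Z$, are independent. Any $m-1$ entries of such a vector are conditionally independent and uniform, whatever the value of $\xi_j$. For each $-r<j\le0$, one of the times $j+L,\dots,j+mL$ lies in $[1,L]$. Therefore $X$ and $X'$ have the same law outside $[1,L]$, and $\beta(L+1)=0$.

Let $f(x,w_1,\dots,w_m)=1$ if $x^0$ is one of the $r$ entries of $\iota^{-1}(w_1^1+w_2^2+\dots+w_m^m)$, and let $f=0$ otherwise. The law of $U_0$ has no atoms, so $\E[f(X_k,w)]=0$ for every $w$. Suppose that $\xi_j=1$ for some $0\le j\le n-r$. With the anchors $t_i=j+iL$, the summands with $j<k\le j+r$ all equal $1$. Thus $\p(M_{n,m}\ge r)\ge1-(1-p)^{n-r+1}$.
\end{proof}

In the next theorem, the worst case is taken over all state spaces, all stationary processes with the stated mixing rate and all measurable $f$ with values in $[0,1]$. The numbers $\kappa_0\ge1$ and $\kappa_1,a>0$ are fixed.

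\begin{theorem}\label{Optimal}
Let $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] Under \eqref{EqGeo}, relation \eqref{EqIntroExact} holds whenever $m/\log n\to\infty$ and $m/n\to0$. In particular, the factor $1/\kappa_1$ in \eqref{EqIntroBound} cannot be decreased.
\item[(b)] Under $\beta(d)\le\kappa_0d^{-a}$ and for $1\le m\le(1-\epsilon)n/2$,
\[
\frac{1-\epsilon}{12}\Big(\frac mn\Big)^a\le\sup\p(M_{n,m}\ge\epsilon n)\le C(\kappa_0,a,\epsilon)\Big(\frac mn\Big)^a.
\]
\item[(c)] Let $1\le m\le n/2$ and $u\ge2$. Let $q$ be the infimum of all $x$ with $\sup\p(M_{n,m}>x)\le e^{-u}$ under \eqref{EqGeo}, and put
\[
q_0=\min\big\{n,\ mu+\sqrt{nu}+\sqrt{nm\log(en/m)}\big\}.
\]
Then $q\ge cq_0$. If $m\ge\log n$ or $u\le n/\log^2(en)$, then also $q\le Cq_0$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Optimal}]
We use $1-e^{-z}\ge z/2$ for $0\le z\le1$. Let $m\le(1-\epsilon)n/2$ and $L=\lceil\epsilon n/m\rceil$. Then $\epsilon n\le mL\le(1+\epsilon)n/2$, so Proposition~\ref{Secret} gives $\p(M_{n,m}\ge\epsilon n)\ge(1-\epsilon)b/12$. The choices $b=e^{-\kappa_1L}$ and $b=L^{-a}\ge(m/n)^a$ satisfy the two mixing conditions and prove the lower bounds in (a) and (b).

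The upper bound in (b) is Corollary~\ref{AnyRate}(c). For the upper bound in (a), fix $\eta\in(0,1)$ and take $u=(1-\eta)\kappa_1\epsilon n/m$. The right side of \eqref{EqIntroBound} is then $(1-\eta)\epsilon n+o(n)$. So $\p(M_{n,m}\ge\epsilon n)\le e^{-u}$ for large $n$, and we let $\eta\to0$.

The upper bound in (c) is trivial if $u>n$. Otherwise it follows from \eqref{EqIntroBound}, since under either condition $u\log(eu)\le2mu+\sqrt{nu}$. For the lower bound, let first $u\ge6+\kappa_1$. Take $L=\min\{\lfloor(u-3)/\kappa_1\rfloor,\lfloor n/(2m)\rfloor\}\ge1$ and $b=e^{-\kappa_1L}$. Proposition~\ref{Secret} gives $\p(M_{n,m}\ge mL)\ge b/6>e^{-u}$. Hence
\[
q\ge mL\ge\tfrac14\min\{n,mu/\kappa_1\}.
\]
If $u<6+\kappa_1$, then $mu\le C\sqrt{nm}$. So only the two square roots remain.

They arise for independent data, as in \cite{hk}, and we include a short argument which keeps track of $u$. A binomial variable $Y$ with parameters $n$ and $1/2$ satisfies
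\begin{align}\label{EqBin}
\p\big(|Y-n/2|\ge c\sqrt{ny}\big)\ge e^{-y},\qquad1\le y\le n.
\end{align}
Indeed, a sum of $k\ge1$ independent random signs is positive with probability at least $1/4$. By the central limit theorem, it is at least $c\sqrt k$ with probability at least $1/5$ for all $k$, if $c$ is small. Symmetry gives \eqref{EqBin} for $y<2$. For $y\ge2$, split the $n$ signs into $\lfloor y/2\rfloor$ groups of nearly equal size.

Now let $X_k=(U_k,B_k)$ be i.i.d., where $U_k$ is uniform on $[1,2n^2]$ and $B_k$ is an independent array of independent fair bits indexed by $[1,2n^2]^m$. Define $f$ by $f(X_k,X_{t_1},\dots,X_{t_m})=B_k(U_{t_1},\dots,U_{t_m})$. With probability at least $3/4$ the values $U_1,\dots,U_n$ are distinct. Given such values, $M_{n,m}$ is the maximum of $\binom nm$ independent copies of $|Y-n/2|$. For $y=\min\{n,u-1+\log\binom nm\}$, inequality \eqref{EqBin} yields
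\[
\p\big(M_{n,m}\ge c\sqrt{ny}\big)\ge\tfrac34\big(1-\exp(-e^{1-u})\big)>e^{-u}.
\]
Since $u-1\ge u/2$ and $\log\binom nm\ge c\,m\log(en/m)$, the proof is complete.
\end{proof}

The theorem leaves out the range where both $m<\log n$ and $u>n/\log^2(en)$. Only there can the term $u\log(eu)$ dominate in \eqref{EqIntroBound}, and we do not prove a matching lower bound for it.

\section{An application to functional kernel regression}\label{SecApp}

Let $\cH$ be a separable Hilbert space. Let $\{(X_k,Y_k):k\in\Z\}$ be a stationary process in $\cH\times\R$ which satisfies \eqref{EqGeo} and
\[
Y_k=\psi(X_k)+\epsilon_k,\qquad\E[\epsilon_k\mid X_k]=0,\qquad|\epsilon_k|\le b,
\]
with a measurable $\psi$ and a constant $b>0$. The kernel $K$ is nonincreasing on $[0,1]$, satisfies $K(1)>0$ and vanishes on $(1,\infty)$.

We allow the distance between curves to be built from $m\ge0$ of the observations. An example is the distance between the projections onto the span of $m$ selected curves. So let $d_w(x,x')$ be a semi-metric on $\cH$ for each $w\in(\cH\times\R)^m$, jointly measurable in $(w,x,x')$. For $\tau=(t_1,\dots,t_m)\in[1,n]^m$ write $d_\tau$ for $d_w$ at $w=((X_{t_i},Y_{t_i}))_{i\le m}$. The estimator, and the set of observations which it uses at $X_t$, are
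\[
\hat\psi_{\tau,h}(x)=\frac{\sum_{k=1}^nY_kK(d_\tau(X_k,x)/h)}{\sum_{k=1}^nK(d_\tau(X_k,x)/h)},\qquad\cN=\cN(t,\tau,h)=\{k\in[1,n]:d_\tau(X_k,X_t)\le h\}.
\]

\begin{theorem}\label{Forecast}
Let $n\ge2$. With probability at least $1-2n^{-2}$, all $t\in[1,n+1]$, $\tau\in[1,n]^m$ and $h>0$ with $\cN\ne\emptyset$ satisfy
\[
\big|\hat\psi_{\tau,h}(X_t)-\psi(X_t)\big|\le\max_{k\in\cN}|\psi(X_k)-\psi(X_t)|+Cb\,\frac{K(0)}{K(1)}\sqrt{\frac{m+1}{|\cN|}}\,\log n.
\]
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{Forecast}]
For each $t$, $\tau$ and $j\in[1,n]$ consider the two functions
\[
f^0(x,y)=\ind{d_\tau(x,X_t)\le d_\tau(X_j,X_t)},\qquad f^1(x,y)=f^0(x,y)\,\frac{b+[y-\psi(x)]_b}{2b},
\]
where $[\,\cdot\,]_b$ denotes truncation to $[-b,b]$. They define anchored sums $Z^0$ and $Z^1$ for the process $(X,Y)$, with at most $m+2$ anchors. Let $F$ be the integral of $f^0$ with respect to the law of $(X_0,Y_0)$, with the anchors held fixed. The integral of $f^1$ is $F/2$, because the errors are conditionally centered. A sum of at most $\ell$ numbers in $[0,1]$ has a square which is at most $\ell$ times the sum. So both variance functions are at most $\ell nF$.

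There are at most $n^{m+4}$ of these sums. Apply Corollary~\ref{AnyRate}(a) with
\[
u=2\log n,\qquad v=(m+6)\log(en),\qquad\ell=\big\lceil\kappa_1^{-1}\log(24\kappa_0n^5)\big\rceil,
\]
and put $\Delta=\ell v\le C(m+1)(\log n)^2$. With probability at least $1-2n^{-2}$, all $t$, $\tau$ and $j$ satisfy
\[
|Z^0|,\,|Z^1|\le8\sqrt{nF\Delta}+15\Delta\le nF/2+47\Delta.
\]
We work on this event. Let $J=\{k\in[1,n]:f^0(X_k,Y_k)=1\}$. Since $Z^0=|J|-nF$, we get
\begin{align}\label{EqBall}
nF\le2|J|+94\Delta.
\end{align}
Thus $\sum_{k\in J}\epsilon_k=b(2Z^1-Z^0)$ is at most $Cb(\sqrt{|J|\Delta}+\Delta)$ in absolute value. It is also at most $b|J|$, and the two bounds together give
\begin{align}\label{EqNoise}
\Big|\sum_{k\in J}\epsilon_k\Big|\le Cb\sqrt{|J|\Delta}.
\end{align}

Now fix $h$ and put $K_k=K(d_\tau(X_k,X_t)/h)$. As $K$ is nonincreasing, each nonempty level set $\{k\in[1,n]:K_k>z\}$ with $z>0$ is one of the sets $J$. It is also contained in $\cN$. Integrating \eqref{EqNoise} over $0<z<K(0)$ gives $|\sum_kK_k\epsilon_k|\le CbK(0)\sqrt{|\cN|\Delta}$. Moreover $\sum_kK_k\ge K(1)|\cN|$. The rest of the error is a weighted average of $\psi(X_k)-\psi(X_t)$ over $k\in\cN$.
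\end{proof}

Take $m=0$, the norm distance and a Lipschitz function $\psi$. Let $t\ge1$ be fixed, or let $t=n+1$. By the Borel--Cantelli lemma, the forecast error tends to zero almost surely for any data-driven bandwidths with $h_n\to0$ and $|\cN|/(\log n)^2\to\infty$ almost surely. For deterministic $h_n\to0$, put $F_x(h)=\p(\|X_0-x\|\le h)$. The proof of \eqref{EqBall}, applied to the ball of radius $h_n$ around $X_t$, shows that it suffices to have
\[
nF_{X_t}(h_n)/(\log n)^2\to\infty\quad\text{almost surely}.
\]
In comparison, \citet[Theorem 4.1]{krebs} assumes $\sum_nn^{-2}(\log n\log\log n)^2\,\E[F_{X_0}(h_n)^{-2}]<\infty$. For nonincreasing $h_n$ and fixed $t$, this forces $\sqrt n\,F_{X_t}(h_n)\to\infty$ almost surely. He also assumes bounded joint densities and a uniform limit of the small ball ratios, neither of which is needed here. His theorem does allow unbounded errors, which ours does not.

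\appendix
\section{Appendix}

The following estimate for sums without anchors was used in the proof of Theorem~\ref{Laplace}. The recursive deletion of gaps is the Cantor set method of \cite{mpr}. We average over the position of each gap, using convexity as in \citet[Section 5]{hoeffding} and \cite{janson}. No deleted terms are then left over, and this saves the factor $\log\log n$.

\begin{proposition}\label{NoAnchor}
Assume \eqref{EqGeo}. There are constants $c_0,C$ such that the following holds for $L\ge1$ and $0<\lambda\le c_0/\log(eL)$. If $I$ is an interval with $|I|\le L$, and the measurable functions $g_k$ satisfy $|g_k|\le\lambda$ and $\E[g_k(X_k)]=0$, then
\[
\log\E\Big[\exp\sum_{k\in I}g_k(X_k)\Big]\le C\lambda^2|I|.
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{NoAnchor}]
Put $N_i=(3/2)^i/\lambda$, $\delta_i=2\lambda/\kappa_1+2N_{i-1}^{-1/2}$ and $i^*=\lfloor3\log(eL)\rfloor$. Choose $c_0$ so small that
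\[
\sum_{i=1}^{i^*}\delta_i\le6c_0/\kappa_1+11\sqrt{c_0}\le1/12.
\]
Then $N_{i^*}\ge L$, and the numbers $\mu_i=\lambda\prod_{i<j\le i^*}(1+6\delta_j)$, $0\le i\le i^*$, are at most $2\lambda$. Let $\Psi_i\ge0$ be the supremum of $|I|^{-1}\log\E[\exp\sum_{k\in I}g_k(X_k)]$ over all intervals with $1\le|I|\le N_i$ and all centered functions with $|g_k|\le\mu_i$. We have to show that $\Psi_{i^*}\le C\lambda^2$.

For $i=0$ the sum is at most $2$ in absolute value. Since $e^z\le1+z+2z^2$ for $|z|\le2$, inequality \eqref{EqVar} gives $\Psi_0\le C\lambda^2$.

Let $1\le i\le i^*$, and let $I$ and $g_k$ be as in the definition of $\Psi_i$. Put $d=|I|$. The case $d\le N_{i-1}$ is covered by $\Psi_{i-1}$, so assume $d>N_{i-1}$. Put
\[
q=\big\lceil2\lambda d/\kappa_1+\sqrt d\,\big\rceil\le\delta_id,\qquad K=\lfloor d/(3q)\rfloor.
\]
Then $K-1\ge1/(3\delta_i)-2\ge1/(6\delta_i)$. Let $J_1,\dots,J_K$ be the consecutive intervals of $q$ points which follow the first $\lceil d/3\rceil$ points of $I$. For each $p$, the set $I\setminus J_p$ consists of two intervals, each with at most $2d/3\le N_{i-1}$ points. Define
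\[
g_k^{(p)}=\begin{cases}0&\text{if }k\in J_p,\\ \frac K{K-1}\,g_k&\text{if }k\in J_{p'}\text{ for some }p'\ne p,\\ g_k&\text{otherwise.}\end{cases}
\]
These functions are centered and bounded by $(1+6\delta_i)\mu_i=\mu_{i-1}$, and $g_k=K^{-1}\sum_pg_k^{(p)}$. By convexity and \eqref{EqJordan},
\[
\E\Big[\exp\sum_{k\in I}g_k(X_k)\Big]\le\max_p\E\Big[\exp\sum_{k\in I\setminus J_p}g_k^{(p)}(X_k)\Big]\le e^{d\Psi_{i-1}}+\beta(q)e^{2\lambda d}\le e^{d\Psi_{i-1}}+\kappa_0e^{-\kappa_1\sqrt d}.
\]
Taking logarithms gives
\[
\Psi_i\le\Psi_{i-1}+\kappa_0\exp\big(-\kappa_1\sqrt{N_{i-1}}\big)\le\Psi_{i-1}+CN_{i-1}^{-2}.
\]
The claim follows because $\sum_{i\ge1}N_{i-1}^{-2}\le2\lambda^2$.
\end{proof}

\end{document}
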